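# Sparse Fréchet Sufficient Dimension Reduction with a Vanishing Kernel Matrix: Irrelevant Gaussian Predictors Act as Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Several methods for sparse Fréchet sufficient dimension reduction use the data only through the sample covariance matrix and a distance-weighted inverse regression matrix. However, the population version of the second matrix is zero for a symmetric link, and the existing guarantees then say nothing. This paper studies how accurately the two sample matrices can still locate the central subspace.

We consider Gaussian predictors with a well-conditioned covariance and a known graph. The link is fixed and has bounded conditional fourth moments. The response metric has strong negative type, and its leverage scores obey a power law. Under a nondegeneracy condition weaker than coverage, we construct an estimator from the two matrices with squared error $O_P\{L/\min(n,p)\}$. Here $L$ is the sparsity $s$ plus the logarithm of the number of supports allowed by the graph.

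We also prove that no function of the two matrices has a better rate for a symmetric single index link with Gaussian noise in the index, when the graph components have at most $s/4$ vertices. Where both results apply, consistent estimation is impossible once the irrelevant predictors are discarded. If they are kept and $p\ge n$, the two matrices attain the minimax rate of the full data.

## 1 Introduction

### 1.1 Background

Sufficient dimension reduction (SDR) looks for a $p\times d$ matrix $\beta$ such that
$$Y\perp\!\!\!\perp X\mid \beta^\top X. \tag{1}$$
The smallest such column space is the central subspace. For responses in a metric space, Ying and Yu (2022) extended the inverse regression idea of Li (1991) to the weighted inverse regression ensemble (WIRE). Its kernel matrix $\Lambda$ involves the responses only through their pairwise distances. Sparse methods of this kind were developed by Mai et al. (2023) and Weng, Ke and Wang (2024).

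Weng, Tan, Wang and Yu (2023) added a graph among the predictors. Their estimator, GWIRE, minimizes
$$\tfrac12\operatorname{tr}(\Theta^\top\widehat\Sigma\Theta\widehat\Sigma)-\operatorname{tr}(\Theta^\top\widehat\Lambda)+\lambda g(\Theta) \tag{2}$$
for a graphical penalty $g$. Up to a factor depending on $\Sigma$, their error bound is $\phi_d^{-1}s_0(\log p/n)^{1/2}$. Here $\phi_d$ is the $d$th eigenvalue of $\Sigma^{-1}\Lambda\Sigma^{-1}$, and $s_0$ is its largest number of nonzero entries in a row. The minimax rates for sliced inverse regression likewise require a positive $d$th eigenvalue (Tan et al., 2020; Lin et al., 2021; Huang et al., 2023).

This eigenvalue is zero when the link is symmetric, a weakness known since Cook and Weisberg (1991). The usual remedy is to return to the raw data and compute a second-order kernel matrix (Li, 1992; Zhang et al., 2024; Ying et al., 2025). We ask instead how far any procedure with the inputs of (2) can go. This class includes every penalty, any tuning rule based on $(\widehat\Sigma,\widehat\Lambda)$, and any graph estimated from $\widehat\Sigma$.

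The answer depends on the number of *irrelevant* predictors. Take Gaussian predictors and a symmetric single index link with a noisy index. Under the regularity, nondegeneracy and graph conditions of Section 4, the optimal squared error among functions of $(\widehat\Sigma,\widehat\Lambda)$ has order
$$\min\Big\{1,\ \frac{L}{\min(n,p)}\Big\}.$$
Thus $p$ plays the role of the sample size until it reaches $n$, although the inactive predictors are independent of both the response and the active predictors. The upper bound also holds for multiple indices and nonsymmetric links. Our rate-optimal estimator searches over supports. A polynomial-time version has error $O_P[s\{\log p/\min(n,p)\}^{1/2}]$, even when $\phi_d=0$.

Two known ideas lie behind the upper bound. Random projections and added noise predictors behave like ridge regularization (Dereziński et al., 2020; Kobak et al., 2020). Ridge leverage scores of Sobolev kernels approach a power of the sampling density (Pauwels et al., 2018). To our knowledge, neither the recovery of symmetric directions from $(\widehat\Sigma,\widehat\Lambda)$ nor the matching lower bound has appeared before.

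### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean, Hilbert or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. The matrix $A^{[T]}$ agrees with $A$ on $T\times T$ and is zero elsewhere. The loss is
$$\mathcal L(\widehat\beta,\beta)=\|\Pi_{\widehat\beta}-\Pi_\beta\|_F,$$
where $\Pi_\beta$ projects onto the columns of $\beta$. Throughout, $q=\min(p,n-1)$. Positive constants $c,C$ may change between occurrences. They never depend on $n$, $p$, $s$, $\beta$ or the graph.

### 1.3 Organization of the paper

Section 2 introduces the model and the leverage weights. Section 3 gives the estimator, and Section 4 states the upper and lower bounds. Section 5 contains examples and Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Fréchet SDR with a vanishing kernel matrix

### 2.1 Preliminary

Let $X\sim N(\mu,\Sigma)$, and let $Y$ take values in a bounded separable metric space $(\Omega,m)$. In (1), normalize $\beta^\top\Sigma\beta=I_d$, and put
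$$Z=\beta^\top(X-\mu),\qquad h(Y)=E(Z\mid Y).$$
We call the law of $(Z,Y)$ the *link*. With primes denoting independent copies, the WIRE matrix is
$$\Lambda=-E\{(X-\mu)(X'-\mu)^\top m(Y,Y')\}=\Sigma\beta\Lambda_0\beta^\top\Sigma,\qquad \Lambda_0=-E\{ZZ'^\top m(Y,Y')\}.$$
For $n$ independent observations, the sample matrices are
$$\widehat\Sigma=\frac1n\sum_i(X_i-\bar X)(X_i-\bar X)^\top,\qquad \widehat\Lambda=-\frac{1}{n(n-1)}\sum_{i\ne j}(X_i-\bar X)(X_j-\bar X)^\top m(Y_i,Y_j).$$

We assume throughout that $m$ has strong negative type (Lyons, 2013). This means that $m(y,y')=\frac12\|\psi(y)-\psi(y')\|^2$ for a map $\psi$ into a Hilbert space, and that $\int\psi\,d\nu\neq0$ for every nonzero finite signed measure $\nu$ of total mass zero. We center $\psi$ so that $E\psi(Y)=0$.

Since $u^\top\Lambda_0u=\|E\{\psi(Y)u^\top h(Y)\}\|^2$, we have
$$\ker\Lambda_0=\{u:u^\top h(Y)=0\text{ almost surely}\}.$$
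Let $Z_0$ be the coordinates of $Z$ in an orthonormal basis of this kernel. The coverage condition says that the kernel is trivial. At the other extreme, the link is *symmetric* if $(Z,Y)$ and $(-Z,Y)$ have the same law, and then $\Lambda=0$.

### 2.2 Leverage weights

Let $\mathcal C=E\{\psi(Y)\otimes\psi(Y)\}$. For $t>0$, define the ridge leverage score and its mean by
$$\ell_t(y)=\langle\psi(y),(\mathcal C+tI)^{-1}\psi(y)\rangle,\qquad N_t=E\ell_t(Y).$$
Our assumptions will give a limiting weight $w=\lim_{t\downarrow0}\ell_t/N_t$ with $Ew(Y)=1$.

The following heuristic explains the role of $w$. The matrix $\widehat\Lambda$ is a weighted sum of outer products of vectors $\sum_ie_iX_i$, where $e$ ranges over the unit eigenvectors of the centered distance matrix. Given the responses, each vector has covariance $\sum_ie_i^2\operatorname{var}(X\mid Y_i)$. A matrix of order $p$ can separate about $\min(n,p)$ of these vectors. They then serve as a sample with covariance $E\{w(Y)\operatorname{var}(X\mid Y)\}$, which can differ from $\Sigma$ when $\Lambda=0$.

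### 2.3 Graphical structure

Let $\mathcal G$ be a known graph on the predictors. Weng et al. (2023) assume that every neighbor of an active predictor is active, so the active set is a union of connected components. Let $\mathcal A$ be the family of unions of components with at most $s\le p$ vertices, and set
$$L=s+\log|\mathcal A|,\qquad \|A\|_{\mathcal A}=\max_{T,T'\in\mathcal A}\|A^{[T\cup T']}\|.$$
Always $L\le2s\log(ep/s)$. If every component has at least $\log p$ vertices, then $L\le Cs$.

## 3 Estimation procedure

The procedure takes $\widehat\Sigma$, $\widehat\Lambda$, the family $\mathcal A$, the dimension $d$, and a constant $\epsilon\in(0,1)$.

**Algorithm 1.**

1. Solve $\widehat\Lambda b_j=\lambda_j\widehat\Sigma b_j$ for $j=1,\dots,q$, with $b_j^\top\widehat\Sigma b_l=1\{j=l\}$.

2. Find $\eta>0$ such that $\sum_j\lambda_j/(\lambda_j+\eta)=\epsilon q$, and set
$$\widetilde\Lambda=\sum_{j=1}^q\Big\{\frac{\lambda_j}{\epsilon(\lambda_j+\eta)}-1\Big\}\widehat\Sigma b_jb_j^\top\widehat\Sigma. \tag{3}$$
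If there is no such $\eta$, set $\widetilde\Lambda=0$.

3. Choose $\widehat S$ by one of two rules.
   - (a) Minimize $\|\widetilde\Lambda-\widetilde\Lambda^{[T]}\|_{\mathcal A}$ over $T\in\mathcal A$.
   - (b) Take the union of the components containing an index $i$ with $\max_j|\widetilde\Lambda_{ij}|>\lambda$, where $\lambda=C_1(\log p/q)^{1/2}$.

4. Let $\widehat B$ equal $\widehat\Sigma_{\widehat S\widehat S}^{-1}\widetilde\Lambda_{\widehat S\widehat S}\widehat\Sigma_{\widehat S\widehat S}^{-1}$ on $\widehat S\times\widehat S$ and zero elsewhere, using a pseudoinverse if needed. Return the eigenvectors $\widehat\beta$ of its $d$ eigenvalues of largest absolute value.

When $p\ge n$, each $b_j$ is determined only modulo $\ker\widehat\Sigma$, which does not affect (3). Rule (a) is a combinatorial search. With rule (b), the algorithm runs in polynomial time.

## 4 Theoretical results

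We use the following assumptions.

- **(A1)** $X\sim N(\mu,\Sigma)$, the eigenvalues of $\Sigma$ lie in $[1/C_0,C_0]$, and $(\Sigma^{-1})_{ij}=0$ whenever $i\ne j$ are not adjacent in $\mathcal G$.
- **(A2)** The nonzero rows of $\beta$ lie in some $S\in\mathcal A$.
- **(A3)** For some $\alpha\in(0,1)$, the quantity $t^\alpha\ell_t(y)$ is bounded uniformly in $y$ and $t\le1$. As $t\downarrow0$, $t^\alpha\ell_t(Y)$ converges almost surely to a limit with positive mean.
- **(A4)** $E(\|Z\|^4\mid Y)\le C_0$ almost surely.
- **(A5)** One is not an eigenvalue of $\Gamma_0=E\{w(Y)Z_0Z_0^\top\}$.

Under (A1), $\Sigma$ is block diagonal along the components of $\mathcal G$. With (A2), this makes $X_{S^c}$ independent of $(X_S,Y)$. Assumption (A3) concerns only the metric and the marginal law of $Y$, and Proposition 4.6 gives a sufficient condition. Assumption (A5) is vacuous under coverage.

The first two results describe the transformed matrix (3).

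**Proposition 4.1.** *Assume (A1) and $q\ge2d$, and fix $\epsilon$. There is a random symmetric $d\times d$ matrix $\Delta$ such that, for every fixed unit vector $v$ and $1\le x\le q$,*
$$\operatorname{pr}\big\{|v^\top(\widetilde\Lambda-\Sigma\beta\Delta\beta^\top\Sigma)v|>C(x/q)^{1/2}\big\}\le Ce^{-x}.$$

**Proposition 4.2.** *Assume (A1), and fix a link satisfying (A3)–(A5). There is $\epsilon_0>0$, depending only on the link and the metric, with the following property. For each fixed $\epsilon\le\epsilon_0$, all singular values of $\Delta$ lie in $[c,C]$ with probability tending to one as $q\to\infty$.*

They lead to the upper bound.

**Theorem 4.3.** *Fix a link satisfying (A3)–(A5), and fix $\epsilon\le\epsilon_0$. As $\min(n,p)\to\infty$, uniformly over graphs and parameters satisfying (A1)–(A2), Algorithm 1 with rule (a) satisfies*
$$\mathcal L(\widehat\beta,\beta)^2=O_P\Big\{\frac{L}{\min(n,p)}\Big\}.$$
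*With rule (b) and a sufficiently large constant $C_1$, the same holds with $s^2\log p$ in place of $L$.*

No irrepresentability or minimum coefficient condition is used.

For the lower bound, take $d=1$. We say that the link has a *noisy index* if, for some $\sigma>0$, the response depends on $Z$ only through $Z+\sigma\xi$, where $\xi\sim N(0,1)$ is independent of $X$. That dependence may be random and need not be smooth. Examples 1 and 3 of Weng et al. (2023) have this form.

**Theorem 4.4.** *Fix a single index link with a noisy index that satisfies (A3)–(A4), and put $\rho=\operatorname{var}\{E(Z\mid Y)\}$. Fix $\mu,\Sigma$ satisfying (A1), and suppose that every component of $\mathcal G$ has at most $s/4$ vertices. Then every estimator $\widehat\beta$ that is a function of $(\widehat\Sigma,\widehat\Lambda)$ satisfies*
$$\sup_{\beta\text{ satisfying (A2)}}\operatorname{pr}_\beta\Big[\mathcal L(\widehat\beta,\beta)^2\ge c\min\Big\{1,\frac{L}{\min(n,\,p+n\rho)}\Big\}\Big]\ge\frac12.$$
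*The estimator may depend on the link, $\mu$ and $\Sigma$. The constant $c$ depends only on $C_0$, $\sigma$, the metric and the law of $Y$. For estimators using the full data, the same bound holds with $n$ as the denominator.*

**Corollary 4.5.** *In the setting of Theorem 4.4, suppose that the link is symmetric and satisfies (A5).*

1. *As $\min(n,p)\to\infty$, the minimax rate in probability for $\mathcal L^2$ among functions of $(\widehat\Sigma,\widehat\Lambda)$ is $\min\{1,L/\min(n,p)\}$.*
2. *If $p\ge n$, this is also the minimax rate for the full data.*
3. *Suppose that the set $S$ in (A2) is known and $|S|\ge4$. For every $n$, each function of $(\widehat\Sigma_{SS},\widehat\Lambda_{SS})$ has loss at least $c$ with probability at least $1/2$, for some $\beta$ supported in $S$.*

The last result verifies (A3) and identifies $w$. It is the analogue for distance kernels of the asymptotics of Pauwels et al. (2018).

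**Proposition 4.6.** *Let $\Omega\subset\mathbb R^D$ be compact and convex with nonempty interior. Let $Y$ have a continuous positive density $f$ on $\Omega$. Let $m(y,y')$ be either $\|y-y'\|$ or $\|y-y'\|/(1+\|y-y'\|)$. Then $m$ has strong negative type, (A3) holds with $\alpha=D/(D+1)$, and*
$$w(y)=\frac{f(y)^{-1/(D+1)}}{E\,f(Y)^{-1/(D+1)}}.$$

## 5 Examples

**Example 1 (Distribution).** Let the response be the distribution $N(\mu_Y,I_d)$, where
$$\mu_{Y,j}=\arccos\{\cos(Z_j+\sigma\xi_j)\},\qquad j=1,\dots,d,$$
with $\sigma>0$ and independent standard normal $\xi_j$. Use the 2-Wasserstein distance $W_2$ or the metric $W_2/(1+W_2)$. Here $W_2$ is the Euclidean distance between the means, which lie in $[0,\pi]^d$. The link is symmetric, so $\Lambda=0$.

The coordinates of $\mu_Y$ are independent. Their common density $f_1$ is twice a wrapped normal density. It extends to a smooth, positive, even, nonconstant function of period $2\pi$. Hence Proposition 4.6 gives (A3). Given $\mu_{Y,j}=y$, the noisy index has Gaussian weights on $\pm y+2\pi\mathbb Z$, which gives (A4).

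Put $a=1/(d+1)$ and $\chi=f_1^{-a}$. Gaussian integration by parts and $\chi'(0)=\chi'(\pi)=0$ give
$$E\{(Z_1^2-1)\chi(Z_1+\sigma\xi_1)\}=\int_0^\pi\chi''f_1=a\int_0^\pi(f_1')^2f_1^{-a-1}>0.$$
By independence and symmetry, $\Gamma_0=\gamma I_d$ with $\gamma>1$. So Theorem 4.3 applies for every fixed $d$, and the link meets the conditions of Corollary 4.5 when $d=1$.

**Example 2 (Scalar response).** For a symmetric single index link with $D=1$ in Proposition 4.6, assumption (A5) reads
$$\operatorname{cov}\{Z^2,f(Y)^{-1/2}\}\ne0.$$
It holds whenever $f(y)$ and $E(Z^2\mid Y=y)$ are both strictly monotone. It fails when $Y$ is uniform.

## 6 Discussion

A zero population kernel matrix need not make its sample version uninformative. Under the conditions of Corollary 4.5, the information in the sample matrices grows linearly in $p$ until it has the order of the information in the full data. Part 3 shows that selecting variables first, even perfectly, makes consistent estimation from these matrices impossible.

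The results have the following limits.

- The proofs use Gaussian predictors, while Weng et al. (2023) allow sub-Gaussian ones. We also take the graph and $d$ as known, and $\epsilon_0$ depends on the link.
- The bound involving $p$ does not cover procedures that use further statistics, such as second-order kernel matrices or the fold-wise matrices of cross-validation.
- Responses with finitely many values are excluded by (A3). The geodesic distance on a full sphere is excluded because it does not have strong negative type.

We do not know the optimal rate when (A5) fails.

## Appendix

Let $H=I_n-\mathbf 1\mathbf 1^\top/n$ and $\mathbb D=\{m(Y_i,Y_j)\}_{i,j}$. Define
$$K=-H\mathbb DH/n,\qquad A_t=K(K+tI)^{-1}.$$
Then $K\succeq0$, $K\mathbf 1=0$ and $\|K\|\le C$. Denote its eigenvalues by $\kappa_1\ge\kappa_2\ge\cdots$. Let $\mathbf X$ and $\mathbf Z$ be the column-centered matrices of the $X_i$ and $Z_i$, so that
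$$\widehat\Sigma=\mathbf X^\top\mathbf X/n,\qquad \widehat\Lambda=\mathbf X^\top K\mathbf X/(n-1).$$
Under (A3), $N_t$ is continuous and decreasing. For $t\le1$ we have $N_t\asymp t^{-\alpha}$ and $\ell_t\le CN_t$.

### A.1 Sample leverage scores

**Lemma A.1.** *Assume (A3). For measurable $\chi$ with $|\chi|\le1$, $t\le1$ and $x>0$,*
$$\operatorname{pr}\Big[\Big|\sum_i\chi(Y_i)(A_t)_{ii}-E\{\chi(Y)\ell_t(Y)\}\Big|>2+\frac{CN_t^2}n+x\Big]\le\frac{4N_t}{x^2}.$$

*Proof.* Let $K^\circ_{ij}=\langle\psi(Y_i),\psi(Y_j)\rangle/n$ and $A=K^\circ(K^\circ+tI)^{-1}$. Since $K=HK^\circ H$, the matrix $A_t-A$ has rank at most two and norm at most one. Replacing $A_t$ by $A$ therefore changes the sum by at most two.

Let $\widehat{\mathcal C}=n^{-1}\sum_i\psi(Y_i)\otimes\psi(Y_i)$, and put
$$u_i=(\mathcal C+tI)^{-1/2}\psi(Y_i),\qquad M=(\mathcal C+tI)^{-1/2}(\widehat{\mathcal C}-\mathcal C)(\mathcal C+tI)^{-1/2}.$$
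Then $nA_{ii}=\langle u_i,(I+M)^{-1}u_i\rangle$. Since $(I+M)^{-1}\succeq I-M$,
$$nE(A_{ii}\mid Y_i)-\ell_t(Y_i)\ge-\ell_t(Y_i)^2/n.$$
The left side has nonpositive mean, because concavity gives
$$E\operatorname{tr}A=E\operatorname{tr}\{\widehat{\mathcal C}(\widehat{\mathcal C}+tI)^{-1}\}\le N_t.$$
Its $L^1$ norm is thus at most $2E\ell_t(Y)^2/n\le CN_t^2/n$. This bounds the bias.

By the Sherman–Morrison formula, deleting the $i$th term of $\widehat{\mathcal C}$ increases each other $A_{jj}$ by $A_{ij}^2/(1-A_{ii})$. Since $A^2\preceq A$, these increases total at most $A_{ii}$. Deleting observation $i$ thus changes $\sum_j\chi(Y_j)A_{jj}$ by at most $2A_{ii}$. The Efron–Stein inequality bounds the variance by $4E\sum_iA_{ii}^2\le4N_t$, and Chebyshev's inequality finishes the proof. ∎

**Lemma A.2.** *Assume (A3). There are constants $r_0,c_0,C$ such that, for each integer $r\in[r_0,c_0n]$, with probability at least $0.99$,*
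$$\kappa_{12r}>0,\qquad\kappa_{r+1}\le C\kappa_{12r},\qquad\sum_{j>r}\kappa_j\le Cr\kappa_{12r}.$$

*Proof.* Choose $t_1,t_2$ with $N_{t_1}=r/4$ and $N_{t_2}=50r$. Put $t_3=\delta t_2$ for a small constant $\delta$. For large $r_0$ and small $c_0$, Lemma A.1 gives $N_t/2\le\operatorname{tr}A_t\le2N_t$ at all three points with probability at least $0.99$.

On this event, at most $2\operatorname{tr}A_{t_1}\le r$ eigenvalues reach $t_1$. Hence $\kappa_{r+1}\le t_1$ and $\sum_{j>r}\kappa_j\le2t_1\operatorname{tr}A_{t_1}\le rt_1$. If $\kappa_{12r}\le t_3$, then
$$25r\le\operatorname{tr}A_{t_2}\le12r+2\delta\operatorname{tr}A_{t_3}\le12r+C\delta^{1-\alpha}r,$$
which is false for small $\delta$. Thus $\kappa_{12r}>t_3\ge ct_1$. ∎

### A.2 Proof of Proposition 4.1

Let $P$ and $P_Z$ project onto the columns of $\mathbf X$ and $\mathbf Z=\mathbf X\beta$. Put $P'=P-P_Z$ and $H'=H-P_Z$, of ranks $q-d$ and $n-1-d$. Define
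$$\theta=\frac{q-d}{n-1-d},\qquad F(t)=PKP(PKP+\theta tI)^{-1}.$$
The vectors $\mathbf Xb_j/\sqrt n$ form an orthonormal basis of the range of $P$. They are eigenvectors of $PKP$ with eigenvalues $(n-1)\lambda_j/n$. Consequently,
$$\widetilde\Lambda=\mathbf X^\top\Phi\mathbf X/n,\qquad\Phi=F(\hat t)/\epsilon-P,\qquad\operatorname{tr}F(\hat t)=\epsilon q,$$
with $\Phi=0$ if no such $\hat t$ exists. In both cases $\Phi$ is a function of $(P,K)$, and it satisfies $\Phi=P\Phi P$, $\operatorname{tr}\Phi=0$ and $\|\Phi\|\le1/\epsilon$. Set
$$\Delta=\mathbf Z^\top\Phi\mathbf Z/n.$$

Write $\mathbf X=\mathbf Z\beta^\top\Sigma+H\Xi$. The rows of $\Xi$ are independent $N(0,\Sigma-\Sigma\beta\beta^\top\Sigma)$ vectors, independent of all $(Z_i,Y_i)$. Condition on the latter. The law of $H'\Xi$ is invariant under orthogonal maps of the range of $H'$, and $P'$ projects onto its columns. Hence the range of $P'$ is uniformly distributed. Given $P'$, the vector $H'\Xi v$, if nonzero, has a uniform direction in that range.

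Decompose
$$\mathbf Xv=z+g_0+g_1,\qquad z=\mathbf Z\beta^\top\Sigma v,\quad g_0=P_Z\Xi v,\quad g_1=H'\Xi v.$$
Outside an event of probability $Ce^{-x}$, chi-square tail bounds give $\|z\|^2+\|g_1\|^2\le Cn$ and $\|g_0\|^2\le Cx$.

On the unit sphere of the range of $P'$, the function $u\mapsto u^\top\Phi u$ is $(2/\epsilon)$-Lipschitz. Its mean is $-\operatorname{tr}(\Phi P_Z)/(q-d)=O(1/q)$. Concentration on the sphere therefore gives
$$|g_1^\top\Phi g_1|+|g_1^\top\Phi z|\le Cn(x/q)^{1/2}$$
outside a further event of probability $Ce^{-x}$. The terms involving $g_0$ are at most $C(nx)^{1/2}$. Finally, $z^\top\Phi z/n=v^\top\Sigma\beta\Delta\beta^\top\Sigma v$, and the claim follows. ∎

### A.3 Proof of Proposition 4.2

In Steps 1–4, constants do not depend on $\epsilon$. Statements hold with probability tending to one as $q\to\infty$ with $\epsilon$ small and fixed.

Put $k=\epsilon q$, and choose $t_\pm$ with $N_{t_\pm}=(1\pm\epsilon^{1/4})k$. Let $t$ be either value and write $A=A_t$. Then $t\to0$. Lemma A.1 and dominated convergence give, for each fixed bounded $\chi$,
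$$\operatorname{tr}A=\{1+O(\epsilon)\}N_t,\qquad \frac1k\sum_i\chi(Y_i)A_{ii}=E\{\chi(Y)w(Y)\}+O(\epsilon^{1/4}). \tag{4}$$

*Step 1: the random projection.* Put $M=P'/\theta-H'$. We claim that
$$\|A^{1/2}MA^{1/2}\|\le C\epsilon^{1/2},\qquad\operatorname{tr}(AM)=o_P(k). \tag{5}$$
Condition on all $(Z_i,Y_i)$. The tail bound for a uniform projection (Dasgupta and Gupta, 2003, Lemma 2.2) gives, for every unit vector $u$ and $x>0$,
$$\operatorname{pr}\big[|u^\top Mu|>C\{(x/q)^{1/2}+x/q\}\big]\le2e^{-x}.$$
Summing over the eigenvectors of $A$ gives $E|\operatorname{tr}(AM)|\le Cq^{-1/2}\operatorname{tr}A$, which proves the second claim.

For the first claim, we use the blocking argument of Cohen et al. (2016). Split the ordered eigenvectors of $A$ into consecutive blocks of size $k'=\lceil\operatorname{tr}A\rceil$. Let $\Pi_j$ project onto block $j$, and let $a_j$ be its largest eigenvalue. Then $\sum_ja_j\le2$, and
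$$\|A^{1/2}MA^{1/2}\|^2\le\sum_{j,l}a_ja_l\|\Pi_jM\Pi_l\|^2.$$
A $1/4$-net of size at most $9^{2k'}$ shows that each $\|\Pi_jM\Pi_l\|$ has $L^{2k'}$ norm at most $C(k'/q)^{1/2}$. Minkowski's and Markov's inequalities give the first claim, with failure probability at most $e^{-k'}$.

*Step 2: comparison with $A$.* Direct algebra gives
$$F(t)=PA^{1/2}T^{-1}A^{1/2}P,\qquad T=\theta I+A^{1/2}(P-\theta I)A^{1/2}.$$
Since $A\mathbf 1=0$,
$$T=T_0+\theta A^{1/2}MA^{1/2},\qquad T_0=\theta I+(1-\theta)A^{1/2}P_ZA^{1/2}\succeq\theta I.$$
By (5), $T^{-1}$ lies between $(1\mp C\epsilon^{1/2})T_0^{-1}$ in the semidefinite order.

The matrix $\theta^{-1}I-T_0^{-1}$ has rank at most $d$ and norm at most $1/\theta$. Also $\|A^{1/2}P'A^{1/2}\|\le2\theta$ and $0\le\operatorname{tr}\{P_ZF(t)\}\le d$. Therefore
$$\operatorname{tr}F(t)=\{1+O(\epsilon^{1/2})\}\theta^{-1}\operatorname{tr}(AP')+O(d)=\{1+O(\epsilon^{1/2})\}N_t.$$
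For small $\epsilon$, this shows that $\hat t$ exists and that
$$F(t_-)\preceq F(\hat t)\preceq F(t_+). \tag{6}$$

*Step 3: the index block.* Let $Q=\mathbf Z^\top A\mathbf Z/k$. Give index $0$ to $\ker\Lambda_0$ and index $1$ to its orthogonal complement. Since $A\mathbf 1=0$, the centering of $\mathbf Z$ can be ignored.

Write $Z_i=h(Y_i)+e_i$ and condition on the responses. The matrix $\sum_{i,j}A_{ij}e_ie_j^\top$ has mean $\sum_iA_{ii}\operatorname{var}(Z\mid Y_i)$. By (A4), its entries have variance at most $C\|A\|_F^2\le Ck$. The entries of $\sum_{i,j}A_{ij}h(Y_i)e_j^\top$ have mean zero and variance at most $Cn$. As $h$ vanishes in block $0$, (4) gives
$$Q_{00}=\Gamma_0+O(\epsilon^{1/4}),\qquad\|Q_{10}\|\le C+O_P(\sqrt n/k).$$

Next, $A\succeq cK$, and $\mathbf Z^\top K\mathbf Z/n\to\Lambda_0$ by the law of large numbers. Thus $Q_{11}\succeq c(n/k)I\succeq(c/\epsilon)I$, and $\|Q_{01}Q_{11}^{-1}Q_{10}\|=O(\epsilon)$. We also have
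$$Q\succeq\operatorname{diag}\big(Q_{00}-2Q_{01}Q_{11}^{-1}Q_{10},\ Q_{11}/2\big).$$
Together with interlacing, this gives $Q$ the following property.

> (∗) The smallest $\dim\ker\Lambda_0$ eigenvalues are within $O(\epsilon^{1/4})$ of those of $\Gamma_0$, and the others are at least $c/\epsilon$.

*Step 4: transfer to $F$.* Put $U=\mathbf Z(\mathbf Z^\top\mathbf Z)^{-1/2}$ and $Q'=U^\top AU/(\epsilon\theta)$. Since $\mathbf Z^\top\mathbf Z/n\to I_d$ and $\epsilon\theta n/k\to1$, the matrix $Q'$ satisfies (∗). So does
$$\epsilon^{-1}U^\top A^{1/2}T_0^{-1}A^{1/2}U=Q'\{I+(1-\theta)\epsilon Q'\}^{-1}.$$
By Step 2 and $PU=U$, the matrix $U^\top F(t)U/\epsilon$ satisfies (∗) for both values of $t$. By (6), so does $U^\top F(\hat t)U/\epsilon$.

For small $\epsilon$, (A5) keeps the eigenvalues of this last matrix away from one. Now
$$\Delta=(\mathbf Z^\top\mathbf Z/n)^{1/2}\{U^\top F(\hat t)U/\epsilon-I\}(\mathbf Z^\top\mathbf Z/n)^{1/2},$$
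so its singular values lie between $c$ and $C/\epsilon$. The law of $\Delta$ does not depend on $\mu$, $\Sigma$, $\beta$ or the graph, which makes the conclusion uniform in them. ∎

### A.4 Proof of Theorem 4.3

The loss is bounded, so we may assume that the asserted rate is below a small constant. Put $B^*=\beta\Delta\beta^\top$ and $\Lambda^*=\Sigma B^*\Sigma$. Both are supported on $S\times S$.

Take a $1/4$-net of the unit sphere on each $T\cup T'$, with $T,T'\in\mathcal A$. These nets have at most $|\mathcal A|^29^{2s}\le e^{5L}$ points in total. Proposition 4.1, chi-square tail bounds and a union bound give
$$\delta:=\|\widetilde\Lambda-\Lambda^*\|_{\mathcal A}=O_P\{(L/q)^{1/2}\},\qquad\|\widehat\Sigma-\Sigma\|_{\mathcal A}=O_P\{(L/n)^{1/2}\}.$$

Under rule (a), the criterion at $T=S$ is at most $2\delta$. Since $\widetilde\Lambda^{[\widehat S]}-\Lambda^*$ is supported on $(\widehat S\cup S)^2$, its spectral norm is at most $3\delta$.

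Under rule (b), polarization and Proposition 4.1 give $\|\widetilde\Lambda-\Lambda^*\|_{\max}\le\lambda$ with probability tending to one. On this event $\widehat S\subseteq S$. The matrix $\widetilde\Lambda^{[\widehat S]}-\Lambda^*$ is then supported on $S\times S$, with entries at most $2\lambda$ in absolute value. Its norm is at most $2s\lambda$.

In both cases $\widehat S\in\mathcal A$. Because $\Sigma$ is block diagonal, whenever the two errors below are small we have
$$\|\widehat B-B^*\|\le C\big(\|\widetilde\Lambda^{[\widehat S]}-\Lambda^*\|+\|\widehat\Sigma-\Sigma\|_{\mathcal A}\big).$$
By Proposition 4.2, the $d$th singular value of $\widehat B$ is then at least $c$. Since $(I-\Pi_\beta)\widehat B=(I-\Pi_\beta)(\widehat B-B^*)$, we get $\mathcal L(\widehat\beta,\beta)\le C\|\widehat B-B^*\|$. ∎

### A.5 Proofs of Theorem 4.4 and Corollary 4.5

Whitening by $\Sigma^{-1/2}$ preserves (A2) and changes the loss by a bounded factor. We may therefore take $\mu=0$ and $\Sigma=I$. The main step is the following comparison.

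**Lemma A.3.** *Assume the conditions on the link in Theorem 4.4, and put $r_*=\min(n,p+n\rho)$. There is $\omega_0>0$ such that, for unit vectors $\beta,\beta_0$ at angle $\omega\le\omega_0$ and every event $\mathcal B$ determined by $(\widehat\Sigma,\widehat\Lambda)$,*
$$\operatorname{pr}_\beta(\mathcal B)\le\exp\{C(\omega\sqrt{r_*}+\omega^2r_*)\}\operatorname{pr}_{\beta_0}(\mathcal B)+\tfrac14. \tag{7}$$
*For events determined by the full data, the same holds with $r_*=n$.*

*Proof.* It suffices to bound the log likelihood ratio of a more informative observation by the exponent in (7), with $\operatorname{pr}_\beta$-probability at least $3/4$. We use a consequence of Pinsker's inequality. If the Kullback–Leibler divergence is $x$, then the positive part of the log likelihood ratio has mean at most $x+\sqrt x$.

For the full data, revealing the noisy indices bounds the divergence by $n\omega^2/(2\sigma^2)$. Markov's inequality proves the last assertion. Put $r=\max(r_0,\lceil p+n\rho\rceil)$, where $r_0$ is a large constant integer. If $r>c_0n$, the full-data bound already gives (7). So assume $r\le c_0n$, with $c_0$ small. Then $r\le Cr_*$.

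*Step 1: reduction to two columns.* Let $\zeta_i=E(Z_i\mid Z_i+\sigma\xi_i)$ and $\tau^2=\sigma^2/(1+\sigma^2)$. Choose coordinates in which $\beta_0$ is the first basis vector and $\beta$ lies in the first coordinate plane. Set
$$U=(\zeta+\tau g_1,\ g_2)\in\mathbb R^{n\times2}.$$
Here $g_1,g_2$ and a further $n\times(p-2)$ matrix $G$ have independent standard normal entries, independent of $\zeta$ and the responses. The predictor matrix is $(U,G)$ under $\beta_0$. Under $\beta$ it is $(UO,G)$, where $O$ is a rotation through angle $\omega$.

Work on the event of Lemma A.2, which depends only on the responses, and put $\kappa=\kappa_{12r}$. Let $R$ be $K$ with its $r$ largest eigenvalues set to zero. Then
$$\|R\|\le C\kappa,\qquad\operatorname{tr}R\le Cr\kappa.$$
Let $\mathcal E$ be spanned by $\mathbf 1$, the top $r$ eigenvectors of $K$, and the columns of $G$ and $RG$. Its dimension is at most $3r$. Write $P_{\mathcal E}$ for the projection onto $\mathcal E$, and similarly for other subspaces. Given $G$ and the responses, $(\widehat\Sigma,\widehat\Lambda)$ under $\beta_0$ is a function of
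$$V=P_{\mathcal E}U,\qquad Q_1=U^\top U,\qquad Q_2=U^\top RU.$$
Under $\beta$, it is the same function of $(VO,O^\top Q_1O,O^\top Q_2O)$.

*Step 2: two independent Wishart terms.* Condition on $\zeta$, $G$ and the responses. Compress $R$ to the orthogonal complement of $\mathcal E+R\mathcal E+\mathbb R\zeta$, which has codimension at most $7r$. Put $m_1=r$ and $m_2=\lfloor n/8\rfloor$. By interlacing, the largest $2(m_1+2)$ eigenvalues of the compression are at least $\kappa$. The smallest $2(m_2+2)$ are at most $2\operatorname{tr}R/n$.

We now use the classical construction of a spherical section of an ellipsoid. Within each of these two groups, pair an eigenvector from the upper half with one from the lower half. In the plane of each pair, take a unit vector whose Rayleigh quotient is the median of the group. This produces orthogonal subspaces $\mathcal F_1',\mathcal F_2'$ of dimensions $m_1+2,m_2+2$. The compression of $R$ to their sum is $\eta_1I\oplus\eta_2I$, where
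$$\eta_1\ge\kappa,\qquad0\le\eta_2\le Cr\kappa/n\le\kappa/2. \tag{8}$$

Let $\mathcal F_0=(\mathcal E+\mathcal F_1'+\mathcal F_2')^\perp$. As a measurable function of $P_{\mathcal F_0}U$, choose $\mathcal F_j\subset\mathcal F_j'$ of dimension $m_j$, orthogonal to both columns of $RP_{\mathcal F_0}U$. Put
$$U_j=P_{\mathcal F_j}U,\qquad J_j=U_j^\top U_j,\qquad W=U-V-U_1-U_2.$$
Gaussian projections onto orthogonal subspaces are independent, and $\mathcal F_j\perp\zeta$. Hence $V,W,J_1,J_2$ are independent, and $J_j$ is central Wishart with $m_j$ degrees of freedom and scale $\Theta=\operatorname{diag}(\tau^2,1)$. The construction removes every cross term involving $U_j$, so
$$Q_1=V^\top V+W^\top W+J_1+J_2,\qquad Q_2=(V+W)^\top R(V+W)+\eta_1J_1+\eta_2J_2. \tag{9}$$

*Step 3: the likelihood ratio.* Condition also on $W$, using the same unrotated $W$ for both hypotheses. The map $(V,J_1,J_2)\mapsto(V,Q_1,Q_2)$ is injective with constant Jacobian. Rotating the triple preserves Lebesgue measure. Therefore the likelihood ratio of the rotated triple to the unrotated one, evaluated at the rotated triple, is
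$$\frac{f_V(V)}{f_V(VO)}\prod_{j=1}^2\frac{f_j(J_j)}{f_j(J_j')}. \tag{10}$$
Here $f_V$ and $f_j$ are the densities of $V$ and $J_j$. The pair $(J_1',J_2')$ solves (9) after $(V,Q_1,Q_2)$ is replaced by its rotation.

Write $\mathbf h=\{h(Y_i)\}_{i\le n}$, so that $E\|\mathbf h\|^2=n\rho\le r$. Given only $G$ and the responses, (A4) yields
$$E\|V\|_F^2+E\|P_{\mathcal E}\zeta\|^2\le2\|\mathbf h\|^2+Cr,\qquad E\operatorname{tr}Q_2\le\|R\|\,\|\mathbf h\|^2+C\operatorname{tr}R.$$
Unconditionally, $U$ has independent standard normal entries. By Markov's inequality, outside a further event of probability $0.1$,
$$\|V\|^2+\|P_{\mathcal E}\zeta\|^2\le Cr,\quad\|Q_2\|\le Cr\kappa,\quad\|Q_1-nI\|\le C\sqrt n,\quad\|J_j-m_j\Theta\|\le C\sqrt{m_j}. \tag{11}$$

Let $E_j=J_j'-J_j$ and subtract the two versions of (9). Use $\|O-I\|\le\omega$, the invariance of $nI$ under rotation, and the bounds $\|R^{1/2}(V+W)\|^2\le\|Q_2\|$ and $\|R^{1/2}V\|^2\le Cr\kappa$. This gives
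$$\|E_1+E_2\|\le C\omega(\sqrt n+r),\qquad\|\eta_1E_1+\eta_2E_2\|\le C\omega r\kappa.$$
By (8), $\|E_1\|\le C\omega r$ and $\|E_2\|\le C\omega(\sqrt n+r)$. In particular, $\|E_j\|\le C\omega(rm_j)^{1/2}$ for both $j$.

Up to an additive constant,
$$\log f_j(J)=\tfrac12(m_j-3)\log\det J-\tfrac12\operatorname{tr}(\Theta^{-1}J).$$
For large $r_0$ and small $\omega_0$, (11) implies that $J\succeq cm_jI$ on the segment from $J_j$ to $J_j'$. The gradient at $J_j$ has norm at most $Cm_j^{-1/2}$, and the Hessian on the segment has norm at most $C/m_j$. So the logarithm of each Wishart factor in (10) is at most $C(\omega\sqrt r+\omega^2r)$.

Finally, in an orthonormal basis of $\mathcal E$, the rows of $V$ are independent Gaussian vectors with covariance $\Theta$. The mean of $V$ is $(P_{\mathcal E}\zeta,0)$. The divergence of the law of $VO$ from that of $V$ is therefore at most $C\omega^2(r+\|P_{\mathcal E}\zeta\|^2)$. Outside another event of probability $0.1$, the logarithm of the first factor in (10) is at most $C(\omega\sqrt r+\omega^2r)$. The exceptional probabilities total less than $1/4$. ∎

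*A packing.* Fix a component $T_0$. We construct a $1/2$-separated set $\mathcal U$ in the unit ball with
$$|\mathcal U|\ge8,\qquad\log|\mathcal U|\ge cL.$$
Each member will be supported on a union of other components with at most $3s/4$ vertices. Note that $s\ge4$.

First, some such union has size in $(s/2,3s/4]$. A volume comparison gives a packing on it with at least $\max(8,2^{s/2})$ points.

Second, let $\mathcal A'$ and $\mathcal A''$ be the unions of components other than $T_0$ with sizes at most $s/2$ and $s/4$. Splitting a member of $\mathcal A$ greedily shows that $|\mathcal A|\le2|\mathcal A'|^4$. A pair of sets is determined by its union and a three-coloring of that union, so $|\mathcal A''|^2\le3^{s/2}|\mathcal A'|$. A maximal subfamily of $\mathcal A'$ whose pairwise symmetric differences exceed $s/4$ in size thus has at least
$$|\mathcal A'|/|\mathcal A''|\ge3^{-s/4}(|\mathcal A|/2)^{1/8}$$
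members. Their indicator vectors, divided by $\sqrt s$, form a second packing. The larger of the two packings has the required size.

*Proof of Theorem 4.4.* Let $\beta_0$ be a unit vector supported on $T_0$. For a small constant $c_1$, put
$$\omega=c_1\min\{1,(L/r_*)^{1/2}\},\qquad\beta_u=\frac{\beta_0+\omega u}{\|\beta_0+\omega u\|}\quad(u\in\mathcal U).$$
Each $\beta_u$ satisfies (A2) and lies within angle $\omega$ of $\beta_0$. For $u\ne u'$,
$$\mathcal L(\beta_u,\beta_{u'})\ge\omega\|u-u'\|/\sqrt2\ge\omega/3.$$
The events $\mathcal B_u=\{\mathcal L(\widehat\beta,\beta_u)<\omega/6\}$ are therefore disjoint. For small $c_1$, the exponential factor in (7) is at most $|\mathcal U|^{1/3}$. Averaging gives
$$\frac1{|\mathcal U|}\sum_u\operatorname{pr}_{\beta_u}(\mathcal B_u)\le|\mathcal U|^{-2/3}+\frac14\le\frac12.$$
The full-data statement follows in the same way with $r_*=n$. ∎

*Proof of Corollary 4.5.* Symmetry gives $\rho=0$, so parts 1 and 2 follow from Theorems 4.3 and 4.4. For part 3, whiten $X_S$ and apply Theorem 4.4 with $p=s=|S|$ and the graph with no edges. In that case $L\ge p$. ∎

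### A.6 Proof of Proposition 4.6

Fourier integrals are taken with respect to $(2\pi)^{-D}d\xi$. The Fourier transform of $e^{-\lambda\|x\|}$ is $a\lambda(\lambda^2+\|\xi\|^2)^{-(D+1)/2}$ for a constant $a>0$. We also have
$$x=\lim_{\lambda\downarrow0}\frac{1-e^{-\lambda x}}{\lambda},\qquad\frac{x}{1+x}=\int_0^\infty(1-e^{-\lambda x})e^{-\lambda}d\lambda.$$
Hence, for a compactly supported signed measure $\nu$ of mass zero and $b>0$,
$$-\frac1b\iint m(bx,bx')\,d\nu(x)\,d\nu(x')=\int|\widehat\nu|^2k_b.$$
For the Euclidean metric, $k_b(\xi)=k_0(\xi):=a\|\xi\|^{-D-1}$. For the transformed metric,
$$k_b(\xi)=a\int_0^\infty\lambda e^{-\lambda}(b^2\lambda^2+\|\xi\|^2)^{-(D+1)/2}d\lambda,$$
which increases to $k_0(\xi)$ as $b\downarrow0$. Positivity of $k_b$ proves strong negative type.

The ridge identity gives
$$\ell_t(y)=\min_u\big[Eu(Y)^2+t^{-1}\|\psi(y)-E\{u(Y)\psi(Y)\}\|^2\big].$$
Since $E\psi(Y)=0$, imposing $Eu(Y)=1$ adds exactly one to this minimum. Put $b=\{t/f(y)\}^{1/(D+1)}$ and substitute $(uf)(y+bx)=b^{-D}g(x)$. Then
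$$t^\alpha f(y)^{1/(D+1)}\{\ell_t(y)+1\}=\min_g\Big\{\int\frac{f(y)}{f(y+bx)}g(x)^2dx+\int|1-\widehat g|^2k_b\Big\}, \tag{12}$$
where $g\in L^2$ has integral one and is supported on $(\Omega-y)/b$.

Take $g$ uniform on the intersection of this set with the unit ball. By convexity, that intersection has volume at least $c$, uniformly in $y$ and $t\le1$. So (12) is uniformly bounded.

Now fix an interior point $y$, and consider the functional
$$\mathcal J(g)=\int\big(|\widehat g|^2+|1-\widehat g|^2k_0\big)$$
on $L^2$. Pointwise minimization shows that its minimum is $c_D=\int k_0/(1+k_0)\in(0,\infty)$. We show that (12) tends to $c_D$.

For the upper limit, approximate the minimum by taking $\widehat g$ real, even, smooth, compactly supported and equal to one near zero. Then $g$ is a Schwartz function with integral one. Its truncations, normalized to have integral one, converge to $g$ in $L^2$ and in $L^1\{(1+\|x\|)dx\}$. Their values of $\mathcal J$ therefore converge as well. Each truncation is admissible in (12) for small $t$. By continuity of $f$ and $k_b\le k_0$, the upper limit of (12) is at most $c_D$.

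For the lower limit, the minimizers in (12) are bounded in $L^2$. Along any sequence $t\downarrow0$, pass to a weak limit $g$. The ratio $f(y)/f(y+bx)$ tends to one uniformly on bounded sets, so the first term has lower limit at least $\int g^2$. For fixed $b_0>0$, we have $k_b\ge k_{b_0}$ eventually. Weak lower semicontinuity then bounds the lower limit of the second term by $\int|1-\widehat g|^2k_{b_0}$ from below. Letting $b_0\downarrow0$ shows that the lower limit of (12) is at least $\mathcal J(g)\ge c_D$.

Thus $t^\alpha\ell_t(y)\to c_Df(y)^{-1/(D+1)}$ at every interior point. Dominated convergence gives the formula for $w$. ∎
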